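# Lifetime Privacy for Task Push in Spatial Crowdsourcing: Regret versus Pool Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spatial crowdsourcing platform pushes $K$ of $M$ tasks in each of $T\ge M$ periods and learns their popularity from the workers' responses. Xu, Xiao, Wu, and Sun gave an auction-based scheme with regret $O(MK^3\epsilon^{-1}\ln(TK))$ that is $\epsilon$-differentially private for the responses of *one period*. We lower the regret while protecting *all responses that a worker ever gives*. We assume that the pool consists of $W$ fixed teams which the platform can schedule, that $\epsilon\le1$, and that the $K$ best tasks lead by an unknown gap $\Delta$. Our scheme, LPAB, is $\epsilon$-differentially private for the entire history of any team and is truthful in expectation. If $W$ exceeds a constant times $(\ln T+\ln\binom MK)/(\epsilon\Delta)$ and $\ln T\ge K^2\ln M\ln(e/\epsilon)$, its regret is $O(\Phi)$, where

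$$\Phi=\frac{M\ln T}{\min\{\Delta,\epsilon\}}\Big(1+\frac1\Delta\min\Big\{1,\frac{M}{\epsilon W}\Big\}\Big).$$

For $M\ge4K$, $1/W\le\Delta\le1/8$, and $\Phi\le\Delta\sqrt T$, we prove that this rate and the pool requirement are both optimal in the worst case, up to absolute constants, even among untruthful schemes. In the original model no pool condition is needed, and the original bound improves to $O(M\epsilon^{-1}(\ln T+K^2\ln M))$ for a fixed gap.

**Index Terms**—Spatial crowdsourcing, Combinatorial multi-armed bandit, User-level differential privacy, Incentive mechanism.

## 1 Introduction

In a Spatial Crowdsourcing (SC) system based on task push, requesters bid to have their tasks shown to workers, and each worker accepts or rejects what is shown. The platform must learn which tasks are popular, and its later choices can reveal what it has learned. Xu *et al.* [1] modeled this problem as a private combinatorial bandit with an auction. Their PPAB scheme has regret $O(MK^3\epsilon^{-1}\ln(TK))$, with the gaps treated as constants [1, Theorem 2].

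The Differential Privacy (DP) guarantee of PPAB compares histories that differ in one period. A taxi driver, however, answers requests day after day with the same preferences. For a driver who takes part in $k$ periods, the guarantee weakens to $k\epsilon$. We ask whether logarithmic regret survives when a single budget $\epsilon$ must cover a worker's whole history. We call this requirement *lifetime privacy*. It raises three difficulties.

First, a finite pool holds a finite amount of privacy budget. The platform must reuse workers and ration their budgets without knowing how much accuracy it will eventually need.

Second, abandoning a poor task is a public act. Doing so task by task can disclose about $M$ bits, which a small pool cannot afford. Yet a platform that abandons nothing keeps paying to explore very poor tasks.

Third, a bid affects which data are collected, and hence every later decision. A requester should gain nothing by manipulating this process.

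Existing bounds for private combinatorial bandits [1]–[3] protect a single round. The strongest that we know for choosing $K$ of $M$ arms is $O(M\ln T/\Delta+MK\min\{K,\ln T\}\ln T/\epsilon)$, due to Chandak *et al.* [3]. Whole histories are protected in the federated contextual bandits of Huang *et al.* [7], but their upper bounds rely on diverse contexts, which our problem lacks.

We propose a Lifetime-Private Auction-based Bandit scheme, termed LPAB. It abandons tasks individually for as long as the pool can pay for it. After that, it publishes only the current leaders and whether it has committed to a final set. Our contributions are as follows.

- **Stronger privacy.** For fixed teams that the platform can schedule, LPAB is $\epsilon$-DP for the whole history of any team. This implies the one-period guarantee of [1] (Theorem 1).
- **Lower regret.** For $\epsilon\le1$ and a pool above an explicit threshold, we prove a finite-time bound in which $K$ does not multiply $\ln T$ (Theorem 2). In the model of [1], the pool condition disappears (Corollary 1).
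- **Matching lower bounds.** For $M\ge4K$ and $1/W\le\Delta\le1/8$, a pool that is a constant factor below the threshold forces polynomial regret. Above the threshold, and for long enough horizons, lifetime privacy multiplies the optimal regret by $\Theta(1+\min\{1,M/(\epsilon W)\}/\Delta)$ (Theorem 3 and Corollary 2). For intermediate pools the optimal regret is therefore quadratic in $M$.
- **Incentives.** LPAB is truthful in expectation over its own randomness, including the effect of a bid on learning. It is also individually rational and efficient (Theorems 4–6).

Sec. 2 gives the model, Sec. 3 the scheme, and Sec. 4 the guarantees, which Sec. 5 compares. Secs. 6–8 contain related work, limitations, and the conclusion. The Appendix gives full proofs of the results that are only sketched in Sec. 4.

## 2 Model and Problem

### 2.1 System Overview

Throughout, $1\le K<M\le T$ and $0<\epsilon\le1$. We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Unless stated otherwise, $O(\cdot)$ hides only absolute constants.

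**Definition 1** (Tasks). Each task $i\in\mathcal M=\{1,\dots,M\}$ has a requester with a private valuation $\vartheta_i\in[\vartheta_{min},1]$ per completion, where $\vartheta_{min}\ge0$. The requester submits a bid $b_i\in[\vartheta_{min},1]$ at the start.

**Definition 2** (Teams). The pool is divided into $W$ teams of $N$ workers, where $N=1$ is allowed. The *report* $x_{t,w,i}\in[0,1]$ is the fraction of team $w$ that would accept task $i$ in period $t$. All reports together form the *table*. For the regret analysis, the vectors $x_{t,w}\in[0,1]^M$ are independent, and $x_{t,w}$ has an unknown law $P_w$. Teams may differ, and tasks may be correlated. The popularity of task $i$ is $\mu_i=\frac1W\sum_w\mathbb E[x_{t,w,i}]$.

**Definition 3** (Platform). In period $t$ the platform picks a team $w_t$ and a set $\mathcal M^t$ of $K$ tasks, and observes $x_{t,w_t,i}$ for $i\in\mathcal M^t$. Each task must also be pushed at least once every $D$ periods, for a given integer $D$. As in Algorithm 1 of [1], pushes made for this purpose are additional to the $K$ selected tasks and give no feedback.

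The model of [1], with independent and identically distributed periods, is the case $P_1=\dots=P_W$.

### 2.2 Security Model

We keep the semi-honest model of [1]. The platform needs only team sums, so the Diffie–Hellman masking of [1, Sec. 3.2] applies unchanged. The public *transcript* consists of $(w_t,\mathcal M^t)_{t\le T}$ and the prices per completion.

**Definition 4** (Lifetime DP). A scheme is $\epsilon$-lifetime-DP if, for all bids, all tables $x,x'$ that differ only in the reports of one team, and every set $O$ of transcripts,
$$\Pr\nolimits_x[O]\le e^\epsilon\Pr\nolimits_{x'}[O].$$

The team's reports may change in every period and for every task. *Period-level* DP, the notion in [1], instead compares tables that differ in one period. Lifetime DP implies it, because the probability of a given transcript depends on period $t$ only through the reports of $w_t$. As in [1], a requester also sees the completions of its own task, which are outside the transcript.

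### 2.3 Problem Formulation

Let $v_i=\vartheta_i\mu_i$. For the analysis only, number the tasks so that $v_1\ge\dots\ge v_M$, and let $\mathcal M^*=\{1,\dots,K\}$. Put
$$\Delta_i=(v_K-v_i)\vee0,\qquad \Delta=v_K-v_{K+1},\qquad \rho=1\wedge\frac{M}{\epsilon W}.$$
The gap $\Delta$ is $\Delta_{min}$ in [1], and we likewise assume that it is positive. Under truthful bids, the regret is
$$Reg=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in\mathcal M^*}v_i-\sum_{i\in\mathcal M^t}v_i\Big).\tag{1}$$
The summand is the *loss* of period $t$. Corollary 1 also treats the unweighted regret $Rgt$ of [1].

A requester charged $p_i$ per completion has utility $\vartheta_i-p_i$ times its number of completions.

**Definition 5** (Truthfulness). A scheme is truthful in expectation if, for every table, all other bids, and every period, the initial bid $b_i=\vartheta_i$ maximizes requester $i$'s expected utility in that period. The expectation is over the platform's randomness.

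**Definition 6** (Individual Rationality). A scheme is individually rational if a truthful requester never has negative utility.

## 3 Scheme Design

LPAB works in epochs $r=1,2,\dots$ of increasing accuracy. Its parameters, listed in Table 1, do not involve $\Delta$.

TABLE 1. Parameters of LPAB

| Parameter | Meaning |
|---|---|
| $\Lambda=\lceil\ln\binom MK+2\ln T\rceil$ | confidence level |
| $G=\lceil M/\Lambda\rceil$ | number of task groups |
| $\alpha_r=2^r,\quad u_r=4\Lambda/\alpha_r$ | inverse noise scale; accuracy |
| $\bar n_r=50\alpha_r/(u_r\wedge\epsilon)$ | target number of reports per task |
| $d_r=W\wedge\lceil\bar n_r\rceil$ | number of teams in a panel |
| $n_r=d_r\lceil\bar n_r/d_r\rceil$ | scheduled number of reports per task |
| $R_1=\max\{r\ge1:G\alpha_r\le\epsilon W/100\}$ | last screening epoch (0 if none) |
| $R_2=\max\{r\ge1:\alpha_r\le\epsilon W/100\}$ | last epoch (0 if none) |

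These satisfy $R_1\le R_2$ and
$$\bar n_r\le n_r\le2\bar n_r,\qquad 2\bar n_r\le\bar n_{r+1}\le4\bar n_r.\tag{2}$$

### 3.1 Panel-based Timetable

The platform arranges the teams in a cycle according to a uniformly random permutation. A *panel* of epoch $r$ consists of the next $d_r$ teams along the cycle, starting where the previous panel ended.

The tasks are split into $G$ fixed groups of size at most $\Lambda$. For $r\le R_1$, each group receives its own panel. For $R_1<r\le R_2$, all tasks share one panel.

Epoch $r$ has $Mn_r$ periods, each with a team and a *designated task*. Each task is designated $n_r/d_r$ times with each team of its panel. After epoch $R_2$, teams are drawn uniformly and no task is designated. The timetable is independent of bids and reports, and it is followed until period $T$ even after a commitment.

Only the report on the designated task is used for learning. The *raw mean* $\bar x_i^r$ is the average of $x_{t,w_t,i}$ over the periods of epoch $r$ designated to $i$.

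### 3.2 Screening, Ranking, and Commitment

The platform uses effective bids $\beta_i$, defined in Sec. 3.3. It keeps an active set, initially $A_0=\mathcal M$, and intervals $[L_i,U_i]$, initially $[0,1]$. Let $\mathrm{clip}_i$ denote projection onto the current interval of $i$. Until it commits, it performs three steps at the end of each epoch $r$.

**Screening** (only if $r\le R_1$). For each group, draw a noise vector with density proportional to $e^{-\alpha_r\|z\|_\infty}$. For active $i$, let $y_i=\bar x_i^r+Z_i^r$, where $Z_i^r$ is its noise coordinate, and replace its interval by
$$[\mathrm{clip}_i(y_i-2u_r),\ \mathrm{clip}_i(y_i+2u_r)].\tag{3}$$
Let $\theta_r$ be the $K$-th largest of the values $\beta_jL_j$ with $j\in A_{r-1}$, and set $A_r=\{i\in A_{r-1}:\beta_iU_i\ge\theta_r\}$. For $r>R_1$, the intervals and the active set stay unchanged.

**Ranking.** Draw independent Laplace variables $Y_i^r$ of scale $K/\alpha_r$. The *leaders* are the $K$ tasks of $A_r$ with the largest scores $q_i=\beta_i\bar x_i^r+Y_i^r$, in decreasing order. The scores are not published.

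**Commitment.** Let $c_i=\beta_i\,\mathrm{clip}_i(\bar x_i^r)$. For a $K$-set $S\subseteq A_r$, define
$$g_S=\Big(\min_{j\in S}c_j-\max_{k\in A_r\setminus S}c_k\Big)\vee0,\tag{4}$$
where an empty maximum is $0$. Set $g_S=0$ for every other $K$-subset of $\mathcal M$. Draw one outcome, giving weight $e^{\alpha_rg_S}$ to "commit to $S$" and weight $e^{3\alpha_ru_r}$ to "continue".

### 3.3 Payment Determination

We use the self-resampling rule of Babaioff, Kleinberg, and Slivkins [9], with $\gamma=1/(MT)$. Independently for each requester, set $\beta_i=p_i=b_i$ with probability $1-\gamma$. Otherwise, draw $V$ uniformly from $[0,1]$ and set
$$\beta_i=\vartheta_{min}+(b_i-\vartheta_{min})V^{1/(1-\gamma)},\qquad p_i=b_i-\frac{b_i-\vartheta_{min}}{\gamma}.\tag{5}$$
The price $p_i$ applies to every completion of task $i$.

### 3.4 The LPAB Scheme

**Algorithm 1: LPAB**

1. Draw the timetable, effective bids, and prices. Start with a fixed ordered list of $K$ leaders.
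2. In each period, call the scheduled team and select tasks as follows.
   - If the platform has committed to $S$, push $S$.
   - Otherwise, if the designated task is active and is not a leader, push it with the first $K-1$ leaders.
   - Otherwise, push the $K$ leaders.
3. In periods $D+1,2D+1,\dots$, also push all remaining tasks.
4. At the end of each epoch $r\le R_2$, unless already committed, perform the steps of Sec. 3.2.

Before commitment, an active task is pushed whenever it is designated. Hence every raw mean that the algorithm needs is observed.

### 3.5 A Small Example

Ignore the constants of Table 1, and let $K=2$ and $d_r=n_r=2$. Suppose that the groups are $\{1,2\}$ and $\{3,4\}$, and that the cycle continues with teams $c,a,e,b,f$. Tasks 1 and 2 are then each designated with $c$ and $a$, and tasks 3 and 4 with $e$ and $b$.

If the leaders are $(2,3)$ and only task 4 is inactive, the platform pushes $\{2,1\}$ twice and $\{2,3\}$ six times. Team $c$ reports on two tasks but is charged for only one group. The next epoch starts from team $f$.

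## 4 Performance Analysis

### 4.1 Security Analysis

**Theorem 1.** *For every $W$, LPAB is $\epsilon$-lifetime-DP. If only one worker's decisions change, in any number of periods, the privacy loss is at most $\epsilon/N$.*

*Proof Sketch:* Belonging to a panel of epoch $r$ costs a team at most $7\alpha_r/d_r$. The cycle spreads these costs over the pool, and the cutoffs $R_1,R_2$ keep each team's total below $\epsilon$. See Appendix A.

### 4.2 Regret Analysis

We first separate the loss due to ranking errors from the loss due to exploration.

**Lemma 1.** *Suppose that $\mathcal M^*\subseteq A_r$ and that the scores of epoch $r$ satisfy $|q_i-v_i|\le E$ on $A_r$. An uncommitted period of epoch $r+1$ with designated task $j$ has loss at most*
$$4K(E\wedge1)\,\mathbb I\{E\ge\Delta/2\}+2\Delta_j\,\mathbb I\{j\in A_r\}.$$

**Theorem 2** (Main theorem). *If $W\ge4800\Lambda/(\epsilon\Delta)$, the regret of LPAB satisfies*
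$$Reg=O\bigg(\sum_{i>K}\frac{\Lambda}{\Delta_i\wedge\epsilon}+\frac{M\Lambda\rho}{\Delta(\Delta\wedge\epsilon)}+MK^2\ln M\Big(\frac1\Delta+\frac{\ln(e/\Delta)}{\epsilon}\Big)\bigg).\tag{6}$$

*Proof Sketch:* Screening removes, at the usual speed, every task whose gap exceeds a constant times $\Delta+\rho$. The other tasks may be explored until commitment, but each such push loses only $O(\Delta+\rho)$. The last term, which does not depend on $T$, pays for ranking errors. See Appendix B.

**Corollary 1.** *In the model of [1], LPAB can be run with period-level $\epsilon$-DP so that (6) holds without its middle term and without a pool condition. Moreover, $Rgt\le Reg/\Delta$. For a fixed gap, this gives*
$$Rgt=O\big(M\epsilon^{-1}(\ln T+K^2\ln M)\big).$$

*Proof.* Draw the workers as in [1] and treat teams as labels attached to periods, using $W=\lceil4800M\Lambda T^2/\epsilon\rceil$ labels. Theorem 1 gives period-level DP. If $\Delta<1/T$, then $Reg\le KT\le M/\Delta$. Otherwise Theorem 2 applies, and $\Lambda\rho\le\Delta$, so the last term of (6) absorbs the middle one.

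In each of the $\lfloor(T-1)/D\rfloor$ periods of Step 3, both LPAB and the benchmark of [1] are credited with all tasks. Any other period loses at most $|\mathcal M^*\setminus\mathcal M^t|$ in expected popularity, and at least $\Delta|\mathcal M^*\setminus\mathcal M^t|$ in (1). Hence $Rgt\le Reg/\Delta$. □

For the converse, let $Reg^*$ be the infimum, over all $\epsilon$-lifetime-DP schemes, of the largest regret over instances with gap at least $\Delta$. These schemes may know $\Delta$ and the valuations, and may choose teams adaptively. Recall that $\Phi=\frac{M\ln T}{\Delta\wedge\epsilon}(1+\rho/\Delta)$.

**Theorem 3.** *Let $M\ge4K$ and $1/W\le\Delta\le1/8$.*

*(i) There is an absolute constant $c>0$ such that $Reg^*\ge(\Delta\sqrt T/32)\wedge c\Phi$. For period-level DP, the same bound holds with $\rho$ replaced by $0$.*

*(ii) If $W\le\big(\ln T\vee K\ln(M/K)\big)/(8\epsilon\Delta)$, then $Reg^*\ge\Delta KT^{3/4}/4$.*

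*Proof Sketch:* For (i), a small set of teams determines which suboptimal tasks are nearly optimal and which are worse by order $\rho$. Nearly optimal tasks must be explored at length. Privacy prevents the transcript from separating the two kinds, so many poor tasks are explored equally long. For (ii), about $\Delta W$ teams determine the optimal set itself. See Appendix C.

**Corollary 2.** *Let $M\ge4K$, $\Delta\le1/8$, and $W\ge4800\Lambda/(\epsilon\Delta)$. If $\ln T\ge K^2\ln M\ln(e/\epsilon)$ and $\Phi\le\Delta\sqrt T$, then $Reg^*=\Theta(\Phi)$, and LPAB attains this rate.*

*Proof.* Since $\ln(\epsilon/\Delta)\le\epsilon/\Delta$, the last parenthesis in (6) is at most $3\ln(e/\epsilon)/(\Delta\wedge\epsilon)$. The condition on $\ln T$ also gives $\Lambda=O(\ln T)$. So (6) is $O(\Phi)$, using only the conditions on $W$ and $\ln T$. Theorem 3(i) supplies the lower bound. □

### 4.3 Truthfulness, Individual Rationality, and Efficiency

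**Theorem 4.** *LPAB is truthful in expectation, and every requester's expected payment is nonnegative.*

*Proof Sketch:* Raising an effective bid never lowers the probability that the task is pushed in a given period. Rule (5) turns this monotonicity into truthfulness. See Appendix D.

**Theorem 5.** *LPAB is individually rational.*

*Proof.* The price always satisfies $p_i\le b_i$, and a truthful requester has $b_i=\vartheta_i$. □

**Theorem 6.** *Apart from masking and Step 3, LPAB uses $O(KT+M\log M\log T)$ real-number operations and draws from standard distributions.*

*Proof.* The permutation is generated as needed, and each period costs $O(K)$. At most $\log_2T$ epochs are completed. The noise of a group of size $m$ is a uniform point of $[-1,1]^m$ multiplied by a Gamma variable of shape $m+1$ and rate $\alpha_r$.

Only the set $S^\circ$ of the $K$ largest values $c_i$ can have a positive score (4). Commitment therefore chooses among "continue", $S^\circ$, and a uniform $K$-set, with weights $e^{3\alpha_ru_r}$, $e^{\alpha_rg_{S^\circ}}-1$, and $\binom MK$. Each epoch thus ends with $O(M\log M)$ work. □

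## 5 Performance Comparison

Our comparison is analytical, and we report no simulations. Table 2 treats the gap as a constant, as [1] does.

TABLE 2. Regret bounds for a fixed gap

| Scheme | Protected data | Regret |
|---|---|---|
| PPAB [1] | one period | $O(MK^3\ln(TK)/\epsilon)$ |
| Chandak *et al.* [3] (no auction) | one period | $O(MK(K\wedge\ln T)\ln T/\epsilon)$ |
| LPAB, model of [1] | one period | $O(M(\ln T+K^2\ln M)/\epsilon)$ |
| LPAB, $W\ge4800\Lambda/(\epsilon\Delta)$ | a team's whole history | $O(M(\ln T+K^2\ln M)/\epsilon)$ |

Table 3 shows the effect of the pool size. Its first row assumes the hypotheses of Theorem 3, under which $\Lambda=\Theta(\ln T\vee K\ln(M/K))$. The other rows assume those of Corollary 2.

TABLE 3. Optimal regret under lifetime privacy

| Pool size | $Reg^*$ |
|---|---|
| below a small constant times $\Lambda/(\epsilon\Delta)$ | $\Omega(\Delta KT^{3/4})$ |
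| $W\le M/\epsilon$ | $\Theta\big(\frac{M\ln T}{\Delta(\Delta\wedge\epsilon)}\big)$ |
| $M/\epsilon\le W\le M/(\epsilon\Delta)$ | $\Theta\big(\frac{M^2\ln T}{\epsilon W\Delta(\Delta\wedge\epsilon)}\big)$ |
| $W\ge M/(\epsilon\Delta)$ | $\Theta\big(\frac{M\ln T}{\Delta\wedge\epsilon}\big)$ |

The middle rows arise when $M$ is much larger than $\Lambda$, for example when $K,\epsilon,\Delta$ are fixed and $T$ is a large power of $M$. In the last row, protecting whole histories costs only a constant factor more than protecting single periods.

## 6 Related Work

**Private Task Push and Bandits:** The problem comes from Xu *et al.* [1]. Chen *et al.* [2] and Chandak *et al.* [3] treat general semi-bandits and matroid bandits, respectively. For one arm per round, Sajed and Sheffet [4] obtained the optimal order by private elimination on fresh batches, which our screening follows. Azize *et al.* [5] determined the leading constant for Bernoulli rewards, and [6] studies joint privacy. Our Lemma 4 adapts the change-of-measure arguments of Lai and Robbins [20] and Shariff and Sheffet [21].

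**User-level Privacy and Private Selection:** Lifetime DP is an instance of user-level DP [8]. The closest bandit work is that of Huang *et al.* [7], whose lower bounds already contain a term that is linear in $T$ and exponentially small in the number of users. Theorem 3(ii) combines that effect with a standard packing argument [14]. Our three private steps build on $\ell_\infty$ noise [14], [15], one-shot top-$K$ selection [17], and the exponential mechanism [16]. Testing a gap before releasing a set is an idea from [18], [19], and fixed teams were proposed for repeated secure aggregation in [22]. To our knowledge, the factor $1+\rho/\Delta$, its lower bound, and the panel scheme that attains it are new.

**Truthful Bandit Mechanisms:** Deterministic truthful bandit auctions face a worst-case regret of order $T^{2/3}$ [10], and multi-slot mechanisms are studied in [11]. Babaioff *et al.* [9] overcame this barrier by randomization, and [12] studies monotone allocation for adversarial clicks. We take designated periods, nested intervals, and the payment rule from [9]. Exploring in place of the weakest leader goes back to Anantharam *et al.* [13]. We add a private commitment rule that preserves monotonicity with $K$ slots.

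## 7 Discussion

First, the lifetime guarantee requires the platform to follow its timetable. The lower bounds also cover teams that arrive at random, but we do not prove a matching upper bound for that case. Regret (1) is measured by pool-average popularity, and it equals the expected realized loss when teams are identically distributed.

Second, the pool threshold is tight up to constants for all $K\le M/4$, but the rate is proved tight only under the horizon conditions of Corollary 2. We do not claim that the $K^2$ term in (6) is optimal, and the constants have not been optimized.

Finally, our truthfulness notion differs from that of [1], which holds the learned indices fixed and takes no expectation. Ours accounts for learning, but it holds in expectation and uses rare, large rebates. The privacy and regret bounds do not rely on these rebates.

## 8 Conclusion

With a sufficiently large pool of schedulable teams, task push can protect each worker's entire history at a lower regret bound than PPAB offers for a single period. Under the conditions of Corollary 2, order $\Lambda/(\epsilon\Delta)$ teams are necessary and sufficient for logarithmic regret. Order $(M+\Lambda)/(\epsilon\Delta)$ teams are necessary and sufficient for lifetime privacy to cost only a constant factor.

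## References

[1] Y. Xu, M. Xiao, J. Wu, and H. Sun, "Privacy preserving task push in spatial crowdsourcing with unknown popularity," *IEEE Trans. Parallel Distrib. Syst.*, 2024.

[2] X. Chen, K. Zheng, Z. Zhou, Y. Yang, W. Chen, and L. Wang, "(Locally) differentially private combinatorial semi-bandits," in *ICML*, 2020.

[3] K. Chandak, B. Hu, and N. Hegde, "Differentially private algorithms for efficient online matroid optimization," in *CoLLAs*, 2023.

[4] T. Sajed and O. Sheffet, "An optimal private stochastic-MAB algorithm based on optimal private stopping rule," in *ICML*, 2019.

[5] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu, "Optimal regret of Bernoulli bandits under global differential privacy," arXiv:2505.05613.

[6] "The price of joint differential privacy in bandits," arXiv:2612.44592.

[7] R. Huang *et al.*, "Federated linear contextual bandits with user-level differential privacy," in *ICML*, 2023.

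[8] D. Levy *et al.*, "Learning with user-level privacy," in *NeurIPS*, 2021.

[9] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, 2015.

[10] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM J. Comput.*, 2014.

[11] N. Gatti, A. Lazaric, M. Rocco, and F. Trovò, "Truthful learning mechanisms for multi-slot sponsored search auctions with externalities," arXiv:1405.2484.

[12] "Optimal ex-post monotone allocation in adversarial multi-armed bandits," arXiv:2612.32604.

[13] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I," *IEEE Trans. Autom. Control*, 1987.

[14] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *STOC*, 2010.

[15] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.

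[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[17] G. Qiao, W. Su, and L. Zhang, "Oneshot differentially private top-k selection," in *ICML*, 2021.

[18] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *STOC*, 2009.

[19] Y. Zhu and Y.-X. Wang, "Adaptive private-K-selection with adaptive K and application to multi-label PATE," in *AISTATS*, 2022.

[20] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[21] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," in *NeurIPS*, 2018.

[22] J. So, R. E. Ali, B. Güler, J. Jiao, and A. S. Avestimehr, "Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning," in *AAAI*, 2023.

# Appendix

Call an epoch *complete* if it ends by period $T$. For the analysis, define the raw means, noises, and intervals (3) for every task and every complete epoch, whether or not the platform observes them. They depend on the table and the platform's randomness, but not on the bids. Say that $k$ *dominates* $j$ if $\beta_kL_k>\beta_jU_j$.

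**Lemma 2.** *The set $A_r$ consists exactly of the tasks dominated by fewer than $K$ tasks of $\mathcal M$ after epoch $r$. It has at least $K$ elements, and a task that dominates an active task is active.*

*Proof.* Let $\tilde\theta_r$ be the $K$-th largest $\beta_kL_k$ over all of $\mathcal M$. The set described is $B_r=\{j:\beta_jU_j\ge\tilde\theta_r\}$, and $B_0=\mathcal M$. The intervals are nonempty and nested, so $B_r\subseteq B_{r-1}$.

Every $k$ with $\beta_kL_k\ge\tilde\theta_r$ belongs to $B_r$. This gives the last two claims for $B_r$. It also shows that $\tilde\theta_r$ is the $K$-th largest value over $B_{r-1}$. By induction, $A_r=B_r$. □

## A. Security Analysis

*Proof of Theorem 1.* Fix the timetable, effective bids, and prices, which are independent of the table. Let two tables differ only in team $w$, by at most $\eta$ in each entry. We show that the privacy loss is at most $\eta\epsilon$. The two claims are the cases $\eta=1$ and $\eta=1/N$.

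*Cost of one epoch.* Let $k_r$ be the number of panels of epoch $r$ that contain $w$, and put $\delta=\eta/d_r$. A raw mean changes by at most $\delta$ if its panel contains $w$, and is otherwise unchanged. We bound each step given all earlier outputs.

- Releasing all values $y_i$ costs at most $k_r\alpha_r\delta$, by the triangle inequality for $\|\cdot\|_\infty$ in each affected group. The intervals and active set are functions of released values.
- For ranking, fix an ordered list of leaders. Translate their $K$ noise values so that each of their scores on the second table exceeds its score on the first by exactly $\delta$. Other scores rise by at most $\delta$, so the list is preserved. The translation has $\ell_1$ norm at most $2K\delta$, which costs $2\alpha_r\delta$.
- Clipping is 1-Lipschitz, so each $g_S$ changes by at most $2\delta$. Each weight, and the total weight, changes by a factor of at most $e^{2\alpha_r\delta}$. Commitment thus costs $4\alpha_r\delta$.

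If $k_r=0$, all three costs vanish. The transcript is a function of these outputs, so adaptive composition bounds the loss by $7\eta\sum_rk_r\alpha_r/d_r$.

*Summing the costs.* Let $G_r$ be the number of panels in epoch $r$, and let $e_r=(u_r\wedge\epsilon)/50$. If $d_r=W$, then $k_r\alpha_r/d_r=G_r\alpha_r/W$. If $d_r<W$, then $d_r=\lceil\bar n_r\rceil$, so $\alpha_r/d_r\le e_r$ and $e_rd_r\le2\alpha_r$.

A walk of length $\ell$ along the cycle visits $w$ at most $1+\ell/W$ times. The epochs with $d_r<W$ and $u_r\ge\epsilon$ form an initial segment and all have $e_r=\epsilon/50$, so we treat their panels as one walk. We treat each remaining epoch with $d_r<W$ as a separate walk. Their values $e_r$ sum to at most $2\epsilon/50$. Therefore
$$\sum_r\frac{k_r\alpha_r}{d_r}\le\frac{3\epsilon}{50}+\frac2W\sum_rG_r\alpha_r .$$
By the definitions of $R_1$ and $R_2$, each of $\sum_{r\le R_1}G\alpha_r$ and $\sum_{r\le R_2}\alpha_r$ is at most $\epsilon W/50$. The right side is thus at most $7\epsilon/50$, and the loss is at most $49\eta\epsilon/50$. □

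## B. Regret Analysis

We use Maclaurin's inequality in the following form: for a finite list of nonnegative numbers, the expected product over a uniform $d$-subset is at most the $d$-th power of their mean.

**Lemma 3.** *For a complete epoch $r$ and $z>0$, $\Pr[|\bar x_i^r-\mu_i|\ge z]\le2e^{-2n_rz^2}$.*

*Proof.* If $d_r=W$, every team reports equally often. Given the timetable, $\bar x_i^r$ averages $n_r$ independent $[0,1]$ variables and has mean $\mu_i$, so Hoeffding's inequality applies.

Otherwise $n_r=d_r$, and each team of a uniform $d_r$-subset reports once. Let $\phi_w(\lambda)=\mathbb Ee^{\lambda(x_{t,w,i}-\mu_i)}$. The moment generating function of the centered sum is at most $(\frac1W\sum_w\phi_w(\lambda))^{n_r}$ by Maclaurin's inequality. This is at most $e^{n_r\lambda^2/8}$ by Hoeffding's lemma for the mixture of the teams' laws. Chernoff's bound completes the proof. □

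*Proof of Lemma 1.* Let $S$ be the set of leaders and $\ell$ the last leader. Some leader has value at most $v_K$, and its score is at least $q_\ell$. Hence $v_\ell\le v_K+2E$. Replacing $\ell$ by an active $j\notin S$ therefore loses at most $2E+\Delta_j$.

If $E<\Delta/2$, then $S=\mathcal M^*$. A replacement has $\Delta_j\ge\Delta>2E$, so it loses at most $2\Delta_j$.

Otherwise, pair $\mathcal M^*\setminus S$ with $S\setminus\mathcal M^*$. Each pair loses at most $2E$, so the total loss is at most $(2K+2)E+\Delta_j\mathbb I\{j\in A_r\}$. It is also at most $K$, and the claim follows. □

*Proof of Theorem 2.* Let $r^*$ be the first $r$ with $u_r\le\Delta/6$. Then $u_{r^*}>\Delta/12$, so $\alpha_{r^*}<48\Lambda/\Delta\le\epsilon W/100$ and $r^*\le R_2$.

*Step 1: the good event.* Require that no bid is resampled, and that $|\bar x_i^r-\mu_i|\le u_r$ and $|Z_i^r|\le u_r$ whenever these are defined. There are at most $T$ pairs of a task and a complete epoch, and $e^{-\Lambda}\le T^{-2}$.

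Since $n_ru_r^2\ge200\Lambda$, each sampling condition fails with probability at most $2e^{-\Lambda}$. For a group of size $m\le\Lambda$, the variable $\alpha_r\|Z\|_\infty$ is Gamma with shape $m$ and rate 1. It exceeds $4\Lambda$ with probability at most $2^me^{-2\Lambda}\le e^{-\Lambda}$. In total, the requirements fail with probability at most $4/T$.

While they hold, every interval contains $\mu_i$, so $\mathcal M^*\subseteq A_r$ and $|c_i-v_i|\le u_r$. Every $S\ne\mathcal M^*$ then has $g_S\le2u_r$. Comparing with the weight of "continue", the conditional probability of a wrong commitment in epoch $r$ is at most $\binom MKe^{-\alpha_ru_r}\le T^{-2}$.

In epoch $r^*$ we have $g_{\mathcal M^*}\ge\Delta-2u_{r^*}\ge4u_{r^*}$, so "continue" has conditional probability at most $T^{-2}$.

Thus, outside an event of probability $6/T$, all requirements hold, any commitment is correct, and no loss occurs after epoch $r^*$. The exceptional event costs at most $6K$. Epoch 1 costs at most $KMn_1=O(KM/\epsilon)$. It remains to sum the two terms of Lemma 1.

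*Step 2: exploration.* By (2), a task is designated at most
$$4\bar n_r=\frac{800\Lambda}{u_r(u_r\wedge\epsilon)}\tag{7}$$
times in the first $r$ epochs. For $i>K$, let $r_i$ be the first $r$ with $8u_r<\Delta_i$, so that $u_{r_i}\ge\Delta_i/16$.

Suppose that $r_i\le R_1$. After epoch $r_i$ the intervals have width at most $4u_{r_i}$, so all of $\mathcal M^*$ dominates $i$ and $i$ is inactive. By (7), it contributes $O(\Lambda/(\Delta_i\wedge\epsilon))$.

Suppose instead that $r_i>R_1$. Since $G\Lambda\le M+\Lambda$,
$$\frac{\Delta_i}{16}\le u_{r_i}<\frac{400G\Lambda}{\epsilon W}\le\frac{400M}{\epsilon W}+\frac{\Delta}{12}.$$
Also $\Delta_i\le1$, so either $\Delta_i\le2\Delta$ or $\Delta_i=O(\rho)$. By (7) with $r=r^*$, task $i$ contributes $O\big(\Delta_i\Lambda/(\Delta(\Delta\wedge\epsilon))\big)$. The first term of (6) covers the former case, and the second term covers the latter.

*Step 3: ranking errors.* Apply Lemma 1 with $E=E_r'+E_r''$, where $E_r'=\max_i|\bar x_i^r-\mu_i|$ and $E_r''=\max_i|Y_i^r|$. These satisfy
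$$\Pr[E_r'\ge z]\le2Me^{-2\bar n_rz^2},\qquad\Pr[E_r''\ge z]\le Me^{-\alpha_rz/K}.$$
Let $\psi(z)=(z\wedge1)\mathbb I\{z\ge\Delta/4\}$. The first term of Lemma 1 is at most $8K(\psi(E_r')+\psi(E_r''))$. By (2), its total expected contribution is at most
$$64MK\sum_r\bar n_r\,\mathbb E[\psi(E_r')+\psi(E_r'')],\tag{8}$$
where the sum runs over complete epochs $r<r^*$.

We use two facts. First, $\mathbb E\psi(X)\le\int_0^1\Pr[X\ge z\vee\frac\Delta4]\,dz$. Second, if $a_{r+1}\ge2a_r>0$ and $y>0$, then
$$\sum_ra_r\big(1\wedge2Me^{-a_ry}\big)=O(\ln M/y).$$
Indeed, the terms with $a_ry\le2\ln(2M)$ sum to at most $4\ln(2M)/y$. The others sum to at most $\sum_ra_re^{-a_ry/2}=O(1/y)$. Together these facts give
$$\sum_r\bar n_r\mathbb E\psi(E_r')=O\Big(\int_0^1\frac{\ln M\,dz}{(z\vee\frac\Delta4)^2}\Big)=O\Big(\frac{\ln M}{\Delta}\Big),$$
$$\sum_r\alpha_r\mathbb E\psi(E_r'')=O\Big(\int_0^1\frac{K\ln M\,dz}{z\vee\frac\Delta4}\Big)=O\big(K\ln M\ln(e/\Delta)\big).$$
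Moreover, $\alpha_r\mathbb EE_r''\le K(1+\ln M)$ and $\sum_{r<r^*}1/u_r\le12/\Delta$. Since $\bar n_r\le50\alpha_r/\epsilon+50\alpha_r/u_r$, we obtain
$$\sum_r\bar n_r\mathbb E\psi(E_r'')=O\Big(K\ln M\Big(\frac{\ln(e/\Delta)}\epsilon+\frac1\Delta\Big)\Big).$$
Substitution into (8) gives the last term of (6), which also absorbs the costs in Step 1. □

## C. Lower Bounds

All valuations in this section equal 1, and all reports are independent and binary. Let $N_i$ be the number of periods with $i\in\mathcal M^t$, and let $\tau=(w_t,\mathcal M^t)_{t\le T}$.

If two instances differ only in the laws of $s$ teams, their tables can be coupled to agree on all other teams. Applying Definition 4 $s$ times shows that the probabilities of any event about $\tau$ differ by a factor of at most $e^{\epsilon s}$. We call this *group privacy*.

**Lemma 4.** *Let $\Delta\le1/8$. Suppose that every team's reports on task $i$ are Bernoulli$(1/2)$ under $\mathbb P$ and Bernoulli$(1/2+2\Delta)$ under $\mathbb P'$, and that all other laws agree. For a scheme with period-level $\epsilon$-DP and any $n>0$,*
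$$\mathbb P[N_i<n]^2\le e^{22n\Delta(\Delta\wedge\epsilon)}\,\mathbb P'[N_i<n].$$

*Proof.* Fix $\tau$ with $N_i=k<n$. Given the table, its probability depends on task $i$ only through the $k$ entries $z\in\{0,1\}^k$ that $\tau$ reveals. Let $F(z)$ be this probability averaged over all other entries. Then $\mathbb P(\tau)=\sum_zp(z)F(z)$ and $\mathbb P'(\tau)=\sum_zp'(z)F(z)$, where $p$ and $p'$ are the two product laws.

Changing one coordinate changes $F$ by a factor of at most $e^\epsilon$. A sample of $p'$ arises from a sample of $p$ by overwriting each coordinate with 1, independently with probability $4\Delta$. The number $B$ of overwritten coordinates is independent of the original sample. By Jensen's inequality,
$$\mathbb P'(\tau)\ge\mathbb E[e^{-\epsilon B}]\,\mathbb P(\tau)\ge e^{-4\Delta\epsilon n}\,\mathbb P(\tau).$$
Summing over $\tau$ proves the claim when $\epsilon\le\Delta$.

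For the other case, put $\kappa=1/(1-16\Delta^2)\le e^{22\Delta^2}$. Then $p^2/p'=\kappa^kp''$, where $p''$ is a product Bernoulli law whose parameter does not depend on $k$. Let $\mathbb P''$ be the corresponding instance. The Cauchy–Schwarz inequality over $z$ gives $\mathbb P(\tau)\le\sqrt{\kappa^n\,\mathbb P'(\tau)\mathbb P''(\tau)}$. Applying it again over $\tau$ gives $\mathbb P[N_i<n]^2\le\kappa^n\,\mathbb P'[N_i<n]$. □

*Proof of Theorem 3(i).* Consider a scheme with regret at most $\Delta\sqrt T/32$ on every instance with gap at least $\Delta$. Put
$$m=M-K,\qquad s=W\wedge\Big\lfloor\frac m{8\epsilon}\Big\rfloor,\qquad n=\frac T2\wedge\frac{\ln T}{44\Delta(\Delta\wedge\epsilon)},$$
and call $s$ fixed teams *special*. For $\sigma\in\{0,1\}^{\{K+1,\dots,M\}}$, define an instance $\mathbb P_\sigma$ as follows.

- Reports on tasks $1,\dots,K-1$ always equal 1.
- Reports on task $K$ are Bernoulli$(1/2+\Delta)$.
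- Reports on a task $i>K$ are Bernoulli$(1/2)$, except that special teams report 0 when $\sigma_i=1$.

Thus $\Delta_i=\Delta+\sigma_is/(2W)$ for $i>K$.

*Nearly optimal tasks are explored.* Suppose that $\sigma_i=0$, and raise the mean of task $i$ to $1/2+2\Delta$ for every team. The new instance $\mathbb P'$ has gap $\Delta$, and each period without $i$ loses at least $\Delta$. Hence
$$\mathbb P'[N_i<n]\le\frac{\Delta\sqrt T/32}{\Delta T/2}=\frac1{16\sqrt T}.$$
Lemma 4 now gives
$$\mathbb P_\sigma[N_i<n]\le1/4\qquad\text{whenever }\sigma_i=0.\tag{9}$$

*The transcript cannot identify them.* Draw $\sigma$ uniformly. Group privacy gives $KL(\mathbb P_\sigma\|\mathbb P_{\mathbf 0})\le\epsilon s$ for the laws of $\tau$, so the mutual information satisfies $I(\sigma;\tau)\le\epsilon s\le m/8$.

Estimate $\sigma_i$ by $\mathbb I\{N_i<n\}$. Let $\pi_i$ be the error probability and $\bar\pi$ its average over $i>K$. Independence of the bits, followed by the inequalities of Fano, Pinsker, and Jensen, gives
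$$\frac m8\ge\sum_{i>K}I(\sigma_i;\tau)\ge2\sum_{i>K}\Big(\frac12-\pi_i\Big)^2\ge2m\Big(\frac12-\bar\pi\Big)^2.$$
So $\bar\pi\ge1/4$. By (9), errors with $\sigma_i=0$ account for at most $1/8$ of each $\pi_i$. Therefore $\sum_{i>K}\Pr[\sigma_i=1,\,N_i\ge n]\ge m/8$.

*Conclusion.* Since $Reg\ge\sum_{i>K}\Delta_i\mathbb EN_i$, some $\sigma$ has
$$Reg\ge\frac{mn}8\Big(\Delta+\frac s{2W}\Big).\tag{10}$$
If $n=T/2$, this contradicts the assumed regret bound, so $n$ equals its second expression. Next, $m\ge3M/4$ gives $(s+1)/W\ge\rho/11$. Together with $\Delta\ge1/W$, this yields
$$\Delta+\frac s{2W}\ge\frac\Delta2+\frac{s+1}{2W}\ge\frac{\Delta+\rho}{22}.$$
Thus (10) is at least $c\Phi$. For period-level DP, take $s=0$ in (10), for which group privacy is not needed. □

*Proof of Theorem 3(ii).* Let $s=\lceil\Delta W\rceil\le2\Delta W$. For a $K$-set $S$, let $s$ special teams always report the indicator vector of $S$, and let all other teams report 0. This instance has gap $s/W\ge\Delta$, and period $t$ loses at least $\Delta|S\setminus\mathcal M^t|$. Put $\lambda=\ln(M/K)\ge\ln4$. By hypothesis, $\epsilon s\le(\ln T)/4$ or $\epsilon s\le K\lambda/4$.

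In the first case, take disjoint sets $S$ and $S'$. Then $|S\setminus\mathcal M^t|+|S'\setminus\mathcal M^t|\ge K$, and group privacy gives
$$K\le\mathbb E_S|S\setminus\mathcal M^t|+T^{1/4}\,\mathbb E_{S'}|S'\setminus\mathcal M^t|.$$
Summing over $t$, one of the two instances has regret at least $\Delta KT^{3/4}/2$.

In the second case, draw $S$ uniformly and compare with the all-zero table, under which $\mathcal M^t$ is independent of $S$. Group privacy and Maclaurin's inequality give
$$\mathbb Ee^{\lambda|S\cap\mathcal M^t|}\le e^{\epsilon s}\Big(1+\frac KM(e^\lambda-1)\Big)^K\le e^{\epsilon s}2^K.$$
By Jensen's inequality, $\mathbb E|S\cap\mathcal M^t|\le(\epsilon s+K\ln2)/\lambda\le3K/4$. The average regret is therefore at least $\Delta KT/4$. □

## D. Truthfulness Analysis

*Proof of Theorem 4.* Fix the table, the timetable, all noises, and the effective bids other than $\beta_i$. Realize each commitment draw by adding an independent standard Gumbel variable to every log-weight and taking the maximum. This gives the prescribed distribution, and we fix these variables too.

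Compare a *low* run with effective bid $\beta_i$ and a *high* run with $\beta_i'>\beta_i$, marking the latter by primes. We show that whenever the low run pushes $i$, so does the high run. Ties between noisy values have probability zero.

*Step 1: active sets.* The intervals are the same in both runs. By Lemma 2, in each epoch $i\in A$ implies $i\in A'$, and $A'\setminus\{i\}\subseteq A\setminus\{i\}$.

*Step 2: periods before either run commits.* The runs agree until the first ranking. After that, suppose that the low run pushes $i$. Then $i$ is active in both runs. If it is designated, the high run pushes it too.

Otherwise $i$ is a leader that is not displaced in the low run. The active tasks ranked above $i$ in the high run form a subset of those in the low run. If there are fewer than $K-1$ of them, the high run pushes $i$. If there are exactly $K-1$, both runs have the same leaders, with $i$ last. Any task that displaced $i$ in the high run would then displace it in the low run, by Step 1. So the high run pushes $i$.

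*Step 3: commitment scores.* We claim that $g_S'\ge g_S$ if $i\in S$, and that $g_S'\le g_S$ if $i\notin S$.

Let $i\in S$ and $g_S>0$, and take $j\in S$. If $k\ne i$ dominates $j$ in the high run, it also does so in the low run. Then $k\in A$ and $c_k>c_j$, which forces $k\in S$. Thus only members of $S\setminus\{j\}$ dominate $j$ in the high run, and $S\subseteq A'$. The minimum in (4) does not decrease, and the maximum is over a subset of the same values. Hence $g_S'\ge g_S$.

Let $i\notin S$ and $g_S'>0$. Then $S\subseteq A$, and the minimum in (4) is the same in both runs. Take $k\in A\setminus S$. If $k\in A'$, then $c_k\le c_k'$. Otherwise $k\ne i$, and in the high run $k$ is dominated by $i$ and exactly $K-1$ other tasks. Every task that dominates $i$ there also dominates $k$, so $i\in A'\setminus S$. Moreover,
$$c_k\le\beta_kU_k<\beta_i'L_i\le c_i'.$$
The maximum in (4) is therefore at least as large in the high run, and $g_S'\le g_S$.

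*Step 4: periods after a commitment.* Consider the first epoch in which either run commits. The weight of "continue" is the same in both runs. By Step 3, there are three cases.

- If the low run commits to a set containing $i$, so does the high run.
- If the low run continues, the high run can only have committed to a set containing $i$.
- If the low run commits to a set without $i$, it never selects $i$ again.

In the periods of Step 3 of Algorithm 1, both runs push every task. This proves the comparison for all periods.

*Step 5: payments.* This calculation follows [9]. Fix a period, and let $a(z)$ be the expected number of completions of $i$ when $\beta_i=\vartheta_{min}+z$. The scheduled team does not depend on the bids, so Steps 1–4 show that $a$ is nondecreasing.

For a bid $b_i=\vartheta_{min}+z$, the expected number of completions is the nondecreasing function
$$\bar a(z)=(1-\gamma)a(z)+\gamma J(z),\qquad J(z)=\int_0^1(1-\gamma)y^{-\gamma}a(zy)\,dy.$$
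By (5), the expected payment is $b_i\bar a(z)-zJ(z)$. The function
$$zJ(z)=(1-\gamma)z^\gamma\int_0^zy^{-\gamma}a(y)\,dy$$
is absolutely continuous, vanishes at 0, and has derivative $\bar a(z)$ almost everywhere. It therefore equals $\int_0^z\bar a(y)\,dy$. In particular, the expected payment is at least $\vartheta_{min}\bar a(z)\ge0$.

Let $z^*=\vartheta_i-\vartheta_{min}$. The expected utility of the bid is $(z^*-z)\bar a(z)+\int_0^z\bar a(y)\,dy$. Truthful bidding exceeds this by
$$\int_z^{z^*}\big(\bar a(y)-\bar a(z)\big)\,dy\ge0.$$
This proves truthfulness in every period. □
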